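\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\begin{document}

\title{On Noether's Principle for Optimal Control Problems with Borel Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Noether theorem for strong local minimizers of optimal control problems that are invariant under a Lie group of point transformations, and whose dynamics, cost and state-control constraints are only Borel measurable. No rank condition is imposed. One nonzero constant momentum is realized by Pontryagin costates on all members of any disjoint family of nondegenerate regular arcs, however singular the problem is between them. At almost all other times the same constant satisfies an inequality of Weierstrass type. For smooth coercive problems with the rank condition we also prove a converse: a Noether quantity is conserved along all extremals if and only if the convexified problem is invariant.
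\end{abstract}

\section{Introduction}

Noether's principle turns the symmetries of a variational problem into conservation laws. Tikhomirov \cite[Sec.~4.3]{Tik} asked whether it survives in a broad class of problems with constraints. Torres \cite{T04} showed that it does for $C^1$ data, piecewise continuous controls, and mixed constraints whose Jacobian in the control has full rank. The rank condition excludes every pure state constraint. If it fails at one instant, there may be no nontrivial bounded costate, even for polynomial data (Remark~\ref{r:blow}). For the multiplier theory of nonregular constraints we refer to \cite{DO,BC}.

Two other lines of work are close to ours. Sussmann \cite{Sus} obtained a Noether theorem under weak smoothness assumptions, in a setting where a maximum principle holds along the whole trajectory. Dal Maso and Frankowska \cite{DF} and Bettiol and Mariconda \cite{BM} admit Borel Lagrangians, but treat the calculus of variations and reparametrizations of time. Conservation laws for unconstrained minimizers that need not be extremals are studied in \cite{FS,T05}. Hybrid mechanical systems are considered in \cite{CCB}, and smooth problems with differential constraints in \cite{ILSS,LSZ}, the latter with a converse for a different notion of symmetry.

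Here the constraint set is an arbitrary Borel set. Theorem~\ref{t:main} shows that the constants of the conservation laws pass from one nondegenerate regular arc of a minimizer to all the others, through a set of times on which no adjoint equation is available. This set may have positive measure and may separate infinitely many arcs. Theorem~\ref{t:conv} returns to the smooth problems of \cite{T04} and, under a coercivity assumption, replaces the sufficient condition given there by a necessary and sufficient one. To our knowledge both results are new.

\section{Problems with Borel Constraints and Optimality Conditions}

Let $\Omega\subset\R\times\R^n$ be open, let $K\subset\Omega\times\R^r$ be a Borel set, and let $\varphi:K\to\R^n$ and $L:K\to\R$ be Borel functions. Problem $(P)$ consists in minimizing
\[
I[x(\cdot),u(\cdot)]=\int_a^b L(t,x(t),u(t))\,dt
\]
subject to $x(a)=\alpha$, $x(b)=\beta$ and
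\begin{equation}\label{e:sys}
(t,x(t),u(t))\in K,\qquad \dot x(t)=\varphi(t,x(t),u(t))\qquad\text{a.e.}
\end{equation}
Here $x(\cdot)$ is absolutely continuous with graph in $\Omega$, $u(\cdot)$ is measurable, and the positive part of the integrand is integrable. By a \emph{minimizer} we mean an admissible pair $(x_*,u_*)$ of finite cost that is optimal among the pairs with $x$ uniformly close to $x_*$.

We fix Borel sets $K_1\subset K_2\subset\cdots$ in one of two ways. Either $K_N=K$ for all $N$, or, when $u_*$ is essentially bounded, $K_N=K\cap\{|u|\le N+\|u_*\|_\infty\}$. The second choice serves for symmetries that are only local in the control.

It is convenient to treat time and accumulated cost as states. Put $d=n+2$, $\cO=\Omega\times\R$, and for $z=(t,x,y)\in\cO$ define the cone
\[
C(z)=\bigl\{\rho\,\bigl(1,\varphi(t,x,u),L(t,x,u)+\ell\bigr):\ \rho>0,\ \ell\ge0,\ (t,x,u)\in K\bigr\}.
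\]
The cone $C_N(z)$ is defined in the same way from $K_N$. The minimizer lifts to
\[
z_*(t)=(t,x_*(t),y_*(t)),\qquad y_*(t)=\int_a^tL(s,x_*(s),u_*(s))\,ds,
\]
and $\dot z_*\in C_1(z_*)$ a.e.

\begin{lemma}\label{l:rep}
Let $z=(\theta,x,y):[a,b]\to\cO$ be absolutely continuous, with $\dot z\in C(z)$ a.e., $(\theta,x)(a)=(a,\alpha)$ and $(\theta,x)(b)=(b,\beta)$. If $\|z-z_*\|_\infty$ is small enough, then $y(b)-y(a)\ge I[x_*,u_*]$.
\end{lemma}

\begin{proof}
Since $\dot\theta>0$ a.e., $\theta$ has an absolutely continuous inverse. The curve $z\circ\theta^{-1}(t)=(t,\tilde x(t),\tilde y(t))$ is absolutely continuous and solves the same inclusion, because $C$ is a cone. Hence the $\mathcal L\otimes\mathcal B$-measurable set
\[
\{(t,u):(t,\tilde x(t),u)\in K,\ \varphi(t,\tilde x(t),u)=\dot{\tilde x}(t),\ L(t,\tilde x(t),u)\le\dot{\tilde y}(t)\}
\]
has a nonempty fibre over almost every $t$. Aumann's selection theorem gives an admissible pair $(\tilde x,\tilde u)$ of cost at most $y(b)-y(a)$. As $x_*$ is uniformly continuous, $\tilde x$ is uniformly close to $x_*$.
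\end{proof}

We next single out the parts of the trajectory on which an adjoint equation makes sense. The use of Lipschitz selections for this purpose comes from Ka\'skosz and \L ojasiewicz \cite{KL}. The symbol $\partial$ denotes Clarke's generalized gradient.

\begin{definition}
A \emph{regular arc} is an open interval $\Delta\subset(a,b)$, together with a locally Lipschitz function $\gamma:\cO\to\R$ and an $\mathcal L\otimes\mathcal B$-measurable map $f:\Delta\times\cO\to\R^d$, with the following properties.
\begin{itemize}
\item[(R1)] $\gamma(z_*(t))\le0$ on $\Delta$. The contact set $\{t\in\Delta:\gamma(z_*(t))=0\}$ is compact, and $0\notin\partial\gamma(z_*(t))$ on it.
\item[(R2)] $f(t,z_*(t))=\dot z_*(t)$ a.e. For each compact interval $J\subset\Delta$ there are $\delta>0$, $k\in L^1(J)$ and $N$ such that, for a.e.\ $t\in J$, the map $f(t,\cdot)$ is $k(t)$-Lipschitz on the ball $|z-z_*(t)|\le\delta$, and $f(t,z)\in C_N(z)$ at the points of this ball where $\gamma(z)\le0$.
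\end{itemize}
A \emph{section} is a Lipschitz map $V$ from a closed ball of $\cO$ to $\R^d$ such that, for some $N$, $V(z)\in C_N(z)$ whenever $\gamma(z)\le0$.

A \emph{costate} on the arc is a right-continuous function $p=(-H,\psi,\psi_0):\Delta\to\R^d$ of locally bounded variation that satisfies the adjoint equation
\begin{equation}\label{e:adj}
\begin{gathered}
dp=-\eta\,dt+\chi\,d\nu,\\
\eta(t)\in\partial_z\bigl(p(t)\cdot f\bigr)(t,z_*(t))\ \text{a.e.},\qquad
\chi(t)\in\partial\gamma(z_*(t))\ \nu\text{-a.e.},
\end{gathered}
\end{equation}
with a finite measure $\nu\ge0$ on the contact set, and, for a.e.\ $t$, the maximum condition
\begin{equation}\label{e:max}
p(t)\cdot V(z_*(t))\le0\quad\text{for all sections $V$ defined near $z_*(t)$},
\end{equation}
together with $p(t)\cdot\dot z_*(t)=0$.
\end{definition}

The last equality says that $H=\psi_0L+\psi\cdot\varphi$. The function $\gamma$ represents a pure state constraint, and one takes $\gamma\equiv-1$ when there is none. For Lipschitz data and a constraint $u\in U$, one may take $f(t,z')=(1,\varphi,L)(t',x',u_*(t))$, and every constant control in $U$ defines a section. Then \eqref{e:adj}--\eqref{e:max} are the usual nonsmooth Pontryagin conditions.

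We speak of the \emph{smooth case} when $L$, $\varphi$ and $\phi=(\phi_1,\dots,\phi_m)$ are $C^1$ on $\Omega\times\R^r$ and, as in \cite{T04},
\[
K=\{\phi_i=0\text{ for }i\le m-m',\quad \phi_j\ge0\text{ for }j>m-m'\}.
\]
Let $\omega=(t,x,u)\in K$ be a point where $\phi_u$ has rank $m$. The implicit function theorem gives a $C^1$ feedback $u_\omega$ near $(t,x)$, with values in $u+\operatorname{range}\phi_u(\omega)^{T}$, such that $u_\omega(t,x)=u$ and $\phi(\cdot,u_\omega(\cdot))\equiv\phi(\omega)$. It defines the section
\[
V_\omega(z')=(1,\varphi,L)(t',x',u_\omega(t',x')).
\]
Both $V_\omega$ and $DV_\omega$ depend continuously on $\omega$. The size of the domain and the Lipschitz constant are uniform on compact sets of full-rank points. Thus, if $\omega(t)=(t,x_*(t),u_*(t))$ stays in such a set on each compact subinterval of $\Delta$, then $\Delta$ is a regular arc with $\gamma\equiv-1$ and $f(t,\cdot)=V_{\omega(t)}$.

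Put $\cH=\psi_0L+\psi\cdot\varphi+\lambda\cdot\phi$. If $u$ locally maximizes $\psi_0L+\psi\cdot\varphi$ among the admissible controls, the Karush--Kuhn--Tucker theorem gives a unique $\lambda$ with $\cH_u=0$, and $\lambda_j\ge0$, $\lambda_j\phi_j=0$ for $j>m-m'$. Differentiating $\phi(\cdot,u_\omega(\cdot))\equiv\phi(\omega)$ then gives
\begin{equation}\label{e:class}
p\,DV_\omega(z)=(\cH_t,\cH_x,0).
\end{equation}
So \eqref{e:adj} becomes $\dot H=\cH_t$, $\dot\psi=-\cH_x$, $\dot\psi_0=0$, which are the equations used in \cite{T04}.

We shall apply the following maximum principle to an auxiliary problem. It is a special case of \cite[Theorem~9.3.1]{Vin}.

\begin{theorem}[Maximum principle with a state constraint]\label{t:pmp}
Let $(\bar{\mathsf x},\bar{\mathsf u})$ be a strong local minimizer of a $C^1$ function $\mathsf g(\mathsf x(a),\mathsf x(b))$ subject to
\[
\dot{\mathsf x}=\mathsf f(t,\mathsf x,\mathsf u),\quad \mathsf u\in\mathsf U(t),\quad
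\Gamma(\mathsf x(t))\le0,\quad(\mathsf x(a),\mathsf x(b))\in\mathcal E,
\]
where $\mathcal E$ is an affine subspace. Assume that $\mathsf f(\cdot,\mathsf x,\cdot)$ and the graph of $\mathsf U$ are $\mathcal L\otimes\mathcal B$-measurable, that $\mathsf f$ is Lipschitz in $\mathsf x$ on a tube about $\bar{\mathsf x}$ with an integrable constant, and that $\Gamma$ is Lipschitz near $\bar{\mathsf x}$ and negative at its endpoints.

Then there are $\lambda_0\ge0$, a measure $\nu\ge0$ on $\{t:\Gamma(\bar{\mathsf x}(t))=0\}$, and a right-continuous function $P$ of bounded variation, not all zero, such that:
\begin{itemize}
\item $dP=-\eta\,dt+\chi\,d\nu$, with $\eta\in\partial_{\mathsf x}(P\cdot\mathsf f)(t,\bar{\mathsf x},\bar{\mathsf u})$ a.e.\ and $\chi\in\partial\Gamma(\bar{\mathsf x})$ $\nu$-a.e.;
\item $\bar{\mathsf u}(t)$ maximizes $P(t)\cdot\mathsf f(t,\bar{\mathsf x}(t),\cdot)$ over $\mathsf U(t)$ for a.e.\ $t$;
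\item $(P(a),-P(b))-\lambda_0\nabla\mathsf g(\bar{\mathsf x}(a),\bar{\mathsf x}(b))$ is normal to $\mathcal E$.
\end{itemize}
\end{theorem}

\section{Main Results}

We ask a symmetry to preserve the admissible velocities. It need not preserve any functions that describe $K$, and the induced change of control need not be continuous.

\begin{definition}\label{d:inv}
Let $G$ be a Lie group with identity $e$ and Lie algebra $\g$, and let $A:G\to(0,\infty)$ be a Lie group homomorphism. Let
\[
h^g(t,x,y)=\bigl(T(t,x,g),\,X(t,x,g),\,A(g)y+\Phi(t,x,g)\bigr)
\]
be a $C^1$ map from a neighbourhood of $\{e\}\times\cO$ to $\cO$, with $h^e=\mathrm{id}$ and with $C^1$ generators
\[
Z_w(z)=\frac{d}{ds}h^{\exp sw}(z)\Big|_{s=0}=\bigl(\tau_w(t,x),\,\xi_w(t,x),\,F_w(t,x)+\kappa_wy\bigr),\qquad w\in\g.
\]
Problem $(P)$ is \emph{invariant} under $G$ if, for each $N$ and each compact $Q\subset\cO$, there is a neighbourhood of $e$ whose elements $g,g'$ satisfy
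\begin{equation}\label{e:inv}
h^g(h^{g'}(z))=h^{gg'}(z),\qquad Dh^g(z)\,C_N(z)\subset C(h^g(z))\qquad(z\in Q).
\end{equation}
\end{definition}

Write $\dot T=T_t+T_x\varphi$, and similarly for other functions of $(t,x)$. The inclusion in \eqref{e:inv} says that for $(t,x,u)\in K_N$ there is some $U$ with $(T,X,U)\in K$ and
\[
\dot T>0,\qquad\dot X=\varphi(T,X,U)\dot T,\qquad L(T,X,U)\dot T\le A(g)L(t,x,u)+\dot\Phi.
\]
Gauge terms and rescalings of the cost are therefore allowed. Translations of $y$ are always symmetries. Replacing $G$ by its semidirect product with them, we assume from now on that $Z_{w_0}=(0,0,1)$ for some $w_0\in\g$.

The Noether quantities of a costate are
\begin{equation}\label{e:charge}
p\cdot Z_w(z_*)=\psi\cdot\xi_w-H\tau_w+\psi_0\,(F_w+\kappa_wy_*),\qquad w\in\g.
\end{equation}
For $F_w=0$ and $\kappa_w=0$ this is the quantity of \cite{T04}. Call a regular arc \emph{degenerate} if it carries a costate $p\not\equiv0$ for which all the quantities \eqref{e:charge} vanish identically. Such an arc already obeys the conservation laws, with constant zero. Taking $w=w_0$ shows that this costate is abnormal, that is, $\psi_0=0$. In particular, an arc without nonzero abnormal costates is nondegenerate.

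\begin{theorem}\label{t:main}
Let $(P)$ have Borel data and be invariant under $G$, and let $(x_*,u_*)$ be a minimizer. Let $\Delta_1,\Delta_2,\dots$ be an empty, finite or countable family of pairwise disjoint nondegenerate regular arcs, and put $S=[a,b]\setminus\bigcup_i\Delta_i$. Then there is a nonzero linear form $c$ on $\g$, with $c(w_0)\le0$, such that the following hold.
\begin{itemize}
\item[(i)] Each $\Delta_i$ carries a costate $p_i$ with
\[
p_i(t)\cdot Z_w(z_*(t))=c(w)\qquad\text{for all }t\in\Delta_i,\ w\in\g.
\]
In particular $p_i$ vanishes nowhere, and $\psi_0=c(w_0)$ on every arc.
\item[(ii)] For almost every $t\in S$,
\[
c(w)\le0\qquad\text{whenever}\qquad\dot z_*(t)+Z_w(z_*(t))\in C(z_*(t)).
\]
\item[(iii)] If $\tau_w$ and $\xi_w$ vanish at $(a,\alpha)$, then $c(w)=c(w_0)F_w(a,\alpha)$. If they vanish at $(b,\beta)$, then $c(w)=c(w_0)\bigl(F_w(b,\beta)+\kappa_wI[x_*,u_*]\bigr)$.
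\end{itemize}
\end{theorem}

For one arc without state constraints, (i) is a statement of the kind obtained in \cite{Sus}, and we claim no novelty for that case. For time translations in the calculus of variations, (ii) is an inequality of the type found in \cite{DF,BM}. Our proof lets the group parameter depend on time, a classical device (cf.\ \cite{T05}), and treats its velocity as a control, as is done for reparametrizations in \cite{BM}. The new step is to combine these variations on $S$ with Pontryagin variations on all the arcs in one auxiliary problem, and to keep the multiplier nonzero in the limit.

\begin{proof}
\emph{Step 1: approximate costates on one arc.}
Fix an arc $\Delta$ of the family. Exhaust it by compact intervals $J^1\subset J^2\subset\cdots$, with the contact set in the interior of $J^1$, and let $t_0$ be the left endpoint of $J^1$.

For every closed ball of $\cO$ with rational centre and radius, choose a countable set of sections on it that is uniformly dense among all sections on that ball. List the chosen sections as $V_1,V_2,\dots$, and let $B_j$ be the ball concentric with the domain of $V_j$ and of half its radius. By density, \eqref{e:max} is equivalent to
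\begin{equation}\label{e:maxj}
p(t)\cdot V_j(z_*(t))\le0\quad\text{for a.e.\ $t$ with }z_*(t)\in B_j
\end{equation}
for all $j$.

An \emph{$N$-costate with momentum $c\in\g^*$} is a pair $(p,\nu)$ on $J^N$ that satisfies \eqref{e:adj}, satisfies \eqref{e:maxj} for $j\le N$, and has $p\cdot\dot z_*=0$ and $p\cdot Z_w(z_*)=c(w)$ a.e.\ for all $w$. Put
\[
\|(p,\nu)\|=|p(t_0)|+\nu(\Delta).
\]
We have $|\eta|\le k|p|$, and $\chi$ is bounded. By Gronwall's inequality, on each fixed compact interval the supremum and the variation of $p$ are at most a constant times $\|(p,\nu)\|$.

We claim the following compactness property. Let $(p^N,\nu^N)$ be $N$-costates, for a sequence $N\to\infty$, with bounded norms and with momenta $c^N\to c$. Then a subsequence converges to a costate $(p,\nu)$ on $\Delta$ with $p\cdot Z_w(z_*)\equiv c(w)$, and the norms converge.

Indeed, along a subsequence $p^N(t_0)$ converges, $\eta^N\to\eta$ weakly in $L^1_{\mathrm{loc}}$, and $\nu^N\to\nu$, $\chi^N\nu^N\to\mu$ weakly$^*$ on the compact contact set. Define $p$ by $p(t_0)=\lim p^N(t_0)$ and $dp=-\eta\,dt+d\mu$. Then the norms converge, and $p^N(t)\to p(t)$ except at the atoms of $\nu$. Since
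\[
\operatorname{dist}\bigl(\eta^N,\partial_z(p\cdot f)(t,z_*)\bigr)\le k\,|p^N-p|,
\]
Mazur's lemma gives $\eta\in\partial_z(p\cdot f)(t,z_*)$ a.e. Also $\mu=\chi\nu$ with $\chi$ bounded. For $v\in\R^d$, the support function $\gamma^\circ(z_*(t);v)$ of $\partial\gamma(z_*(t))$ is upper semicontinuous in $t$. Hence, for continuous $\vartheta\ge0$,
\[
\int\vartheta\,\chi\cdot v\,d\nu\le\limsup_N\int\vartheta\,\gamma^\circ(z_*;v)\,d\nu^N\le\int\vartheta\,\gamma^\circ(z_*;v)\,d\nu,
\]
so $\chi\in\partial\gamma(z_*)$ $\nu$-a.e. The remaining conditions pass to the limit almost everywhere. The identity $p\cdot Z_w(z_*)=c(w)$ then holds everywhere by right continuity. This proves the claim.

It follows that there are $N_\Delta$ and $R_\Delta$ such that
\begin{equation}\label{e:bound}
\|(p,\nu)\|\le R_\Delta|c|\quad\text{for every $N$-costate with momentum $c$ and $N\ge N_\Delta$.}
\end{equation}
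Otherwise there would be $N$-costates of norm one, with $N\to\infty$ and momenta tending to zero. Their limit is a costate of norm one and zero momentum. As $\Delta$ is nondegenerate, it has $p\equiv0$. Then $\eta=0$ and $\chi\nu=0$, so $\nu=0$ by (R1). This contradicts the value of the norm.

\medskip
\emph{Step 2: the auxiliary problem.}
We add an index $i$ to the objects attached to $\Delta_i$. Fix $N$, and let $\mathcal I$ be the finite set of indices $i\le N$ with $N_{\Delta_i}\le N$. Write $J_i^N=[a_i,b_i]$. In the coordinates $g=\exp\sigma$ near $e$, the left-invariant vector field of $w\in\g$ has the form $\Pi(\sigma)w$, where $\Pi$ is smooth and $\Pi(0)$ is the identity.

The states of the auxiliary problem are $\sigma\in\g$ and $\zeta_i\in\R^d$, $i\in\mathcal I$. One of the controls is $w\in\g$, with $|w|\le N$. At all times
\[
\dot\sigma=\Pi(\sigma)w,
\]
and $\dot\zeta_i=0$ outside $J_i^N$. The rest of the dynamics is as follows.
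\begin{itemize}
\item For $t\in J_i^N$, $i\in\mathcal I$, one may choose either
\[
\dot\zeta_i=\rho f_i(t,\zeta_i)-Z_w(\zeta_i)\quad\text{with }\rho\in[\tfrac12,2],
\]
or
\[
\dot\zeta_i=V_{ij}(\zeta_i)-Z_w(\zeta_i)\quad\text{with }j\le N\text{ and }z_*(t)\in B_{ij}.
\]
\item For $t\in S$, the control is $(w,\rho,\ell,u)$, with $\rho>0$, $\ell\ge0$, $(t,x_*(t),u)\in K_N$ and
\[
\dot z_*(t)+Z_w(z_*(t))=\rho\,\bigl(1,\varphi(t,x_*(t),u),L(t,x_*(t),u)+\ell\bigr).
\]
\item At all other times $w=0$.
\end{itemize}
We impose the state constraint $\Gamma:=\max_{i\in\mathcal I}\gamma_i(\zeta_i)\le0$, with $\Gamma=-1$ if $\mathcal I$ is empty. Let $\g_a$ and $\g_b$ be the subspaces of those $w$ for which $(\tau_w,\xi_w)$ vanishes at $(a,\alpha)$ and at $(b,\beta)$, respectively. The endpoint conditions are
\[
\zeta_i(a)=z_*(a_i),\quad\zeta_i(b)=z_*(b_i),\quad\sigma(a)\in\g_a,\quad\sigma(b)\in\g_b.
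\]
The cost is the last coordinate of
\[
h^{\exp\sigma(b)}(z_*(b))-h^{\exp\sigma(a)}(z_*(a)).
\]
The reference process has $\sigma=0$, $w=0$, $\rho=1$, with $\zeta_i=z_*$ on $J_i^N$ and $(\ell,u)=(0,u_*)$ on $S$. Its cost is $I[x_*,u_*]$.

We show that it is a strong local minimizer. Given a uniformly close admissible process, put $\zeta=\zeta_i$ on $J_i^N$, $i\in\mathcal I$, and $\zeta=z_*$ elsewhere. The endpoint conditions make $\zeta$ absolutely continuous. There is an $N'$, independent of the process, such that in each of the three cases
\[
\dot\zeta+Z_w(\zeta)\in C_{N'}(\zeta)\quad\text{a.e.}
\]
Set $g(t)=\exp\sigma(t)$ and $z(t)=h^{g(t)}(\zeta(t))$. By the chain rule and both parts of \eqref{e:inv},
\[
\dot z=Dh^{g}(\zeta)\bigl(\dot\zeta+Z_w(\zeta)\bigr)\in C(z)\quad\text{a.e.}
\]
The curve $s\mapsto h^{\exp s\sigma(a)}(z_*(a))$ is an integral curve of $Z_{\sigma(a)}$. Since $\sigma(a)\in\g_a$, its $(t,x)$ part stays at $(a,\alpha)$. The same argument applies at $b$. Lemma~\ref{l:rep} therefore applies to $z$, and shows that the cost is at least $I[x_*,u_*]$.

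\medskip
\emph{Step 3: the multipliers.}
On $S$ the Borel data are evaluated only along $x_*$. They enter only the control set, whose graph is $\mathcal L\otimes\mathcal B$-measurable. Thus Theorem~\ref{t:pmp} applies, and gives $\lambda_0$, $\nu$ and $P=(c^N,(p_i^N)_{i\in\mathcal I})$.

At the reference control $w=0$, neither the dynamics nor $\Gamma$ depends on $\sigma$. Hence $c^N$ is constant on $[a,b]$. Along the reference process, the constraint $\gamma_i(\zeta_i)\le0$ is active only on the contact set of $\Delta_i$, and there no other constraint is active. So $\nu=\sum_i\nu_i^N$, where $(p_i^N,\nu_i^N)$ satisfies \eqref{e:adj} on $J_i^N$, and $p_i^N$ is constant on each side of $J_i^N$.

For a.e.\ $t\in J_i^N$, the expression
\[
c^N(w)-p_i^N\cdot Z_w(z_*)+\rho\,p_i^N\cdot\dot z_*
\]
is maximal at the interior point $(w,\rho)=(0,1)$. Therefore $p_i^N\cdot Z_w(z_*)=c^N(w)$ for all $w$, and $p_i^N\cdot\dot z_*=0$. Comparison with the controls $V_{ij}$ gives \eqref{e:maxj} for $j\le N$. Hence $(p_i^N,\nu_i^N)$ is an $N$-costate with momentum $c^N$. For a.e.\ $t\in S$ the maximum condition reads
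\begin{equation}\label{e:WN}
c^N(w)\le0\quad\text{if }|w|\le N\text{ and }\dot z_*(t)+Z_w(z_*(t))\in C_N(z_*(t)).
\end{equation}
The transversality condition gives
\begin{equation}\label{e:tr}
\begin{aligned}
c^N(w)&=-\lambda_0F_w(a,\alpha)&&(w\in\g_a),\\
c^N(w)&=-\lambda_0\bigl(F_w(b,\beta)+\kappa_wy_*(b)\bigr)&&(w\in\g_b).
\end{aligned}
\end{equation}
In particular $c^N(w_0)=-\lambda_0\le0$.

If $c^N=0$, then $\lambda_0=0$, and \eqref{e:bound} forces $\nu=0$ and $p_i^N\equiv0$ for all $i\in\mathcal I$. This contradicts Theorem~\ref{t:pmp}. We may thus normalize the multipliers so that $|c^N|=1$.

\medskip
\emph{Step 4: the limit.}
Along a subsequence, $c^N\to c$ with $|c|=1$. Each index $i$ belongs to $\mathcal I$ for all large $N$, and then $\|(p_i^N,\nu_i^N)\|\le R_{\Delta_i}$. Step~1 and a diagonal argument give (i). The cones $C_N$ increase to $C$, and only countably many null sets are involved, so \eqref{e:WN} gives (ii). Finally \eqref{e:tr} gives (iii).
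\end{proof}

Inequality (ii) is the form that the conservation law takes on $S$. Under hypotheses on the control variable alone, it can be written with a costate as in \eqref{e:charge}.

\begin{corollary}\label{c:point}
In the situation of Theorem~\ref{t:main}, the following hold for almost every $t\in S$, with the data evaluated at $z_*(t)$.
\begin{itemize}
\item[(a)] If $C$ is convex and its relative interior contains $\dot z_*+Z_w$ for some $w$, then there is $p\in\R^d$ with $p\cdot\dot z_*=0$, $p\cdot v\le0$ for all $v\in C$, and $p\cdot Z_w=c(w)$ for all $w$.
\item[(b)] Suppose that $U_t=\{u:(t,x_*(t),u)\in K\}$ is closed, and that $\varphi$ and $L$ extend to $C^1$ functions of $u$ near $u_*(t)$. Then there are $p=(-H,\psi,\psi_0)\ne0$ and $\varepsilon\in\{0,1\}$ such that $p\cdot\dot z_*=0$, the vector $\nabla_u(\psi_0L+\psi\cdot\varphi)$ is a limiting normal to $U_t$ at $u_*(t)$, and $p\cdot Z_w=\varepsilon c(w)$ for all $w$.
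\end{itemize}
\end{corollary}

\begin{proof}
By (ii), $w=0$ maximizes $c$ on $\{w:\dot z_*+Z_w\in C\}$. In case (a), the chain rule \cite[Theorem~23.9]{Roc}, applied to the indicator function of $C-\dot z_*$, gives $c(w)=p\cdot Z_w$ with $p$ normal to the cone $C$ at $\dot z_*$. This is the assertion.

In case (b), the point $(0,1,u_*(t))$ maximizes $c(w)$ over $(w,\rho,u)\in\g\times(0,\infty)\times U_t$ subject to $\rho(1,\varphi,L)-\dot z_*-Z_w=0$. The Fritz John multiplier rule gives $(\varepsilon,p)\neq0$, with $\varepsilon\in\{0,1\}$. Its conditions in $\rho$, $u$ and $w$ are the three stated relations. Since $c\ne0$, we have $p\ne0$.
\end{proof}

We turn to the converse. In the smooth case, suppose that $\phi_u$ has rank $m$ on $K$. A \emph{Pontryagin extremal} is a solution $(x,u)$ of \eqref{e:sys} on any compact interval, with $u$ bounded and with lift $z=(t,x,y)$, $\dot y=L$, together with an absolutely continuous $p=(-H,\psi,\psi_0)\not\equiv0$ such that, almost everywhere,
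\[
p\cdot\dot z=0,\qquad p\cdot v\le0\ \text{ for all }v\in C(z),\qquad\dot p=-(\cH_t,\cH_x,0).
\]
Here $\lambda$ is determined by $\cH_u=0$. When the maximized Hamiltonian is smooth, the next theorem reduces to the classical Poisson bracket criterion. We assume neither this smoothness nor uniqueness of the maximizing control.

\begin{theorem}\label{t:conv}
In the smooth case, let $\phi_u$ have rank $m$ on $K$. Let $Z=(\tau(t,x),\xi(t,x),F(t,x)+\kappa y)$ be a $C^1$ vector field with local flow $h^s$. Consider the following statements.
\begin{itemize}
\item[(A)] For each compact $K'\subset K$ there is $s_0>0$ such that
\[
Dh^s(z)\,(1,\varphi,L)(t,x,u)\in\cco C(h^s(z))
\]
whenever $(t,x,u)\in K'$, $z=(t,x,y)$ and $|s|<s_0$.
\item[(B)] The quantity $\psi\cdot\xi-H\tau+\psi_0(F+\kappa y)$ is constant along every Pontryagin extremal.
\end{itemize}
Then (A) implies (B). The two are equivalent if $K$ projects onto $\Omega$ and the problem is coercive, in the sense that
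\[
\{(t,x,u)\in K:(t,x)\in Q,\ L\le R(1+|\varphi|)\}
\]
is compact for every compact $Q\subset\Omega$ and every $R>0$.
\end{theorem}

\begin{proof}
Assume (A). Fix a time at which the conditions defining an extremal hold, and let $V=V_\omega$ with $\omega=(t,x(t),u(t))$. Then $\dot z=V(z)$, and $\dot p=-p\,DV(z)$ by \eqref{e:class}. For small $s$, the vector $Dh^{-s}(h^s(z))V(h^s(z))$ lies in $\cco C(z)$. Its product with $p$ is therefore nonpositive, and it vanishes at $s=0$. The derivative of this product at $s=0$ is thus zero:
\[
0=p\cdot(DV\,Z-DZ\,V)=-\frac{d}{dt}\bigl(p\cdot Z(z)\bigr).
\]
This proves (B). Now assume (B) and the two additional hypotheses.

\medskip
\emph{Step 1: the maximized Hamiltonian.}
For $p=(p_t,\psi,\psi_0)$ with $\psi_0<0$, put
\[
\cM(z,p)=\max\{p\cdot(1,\varphi,L)(t,x,u):(t,x,u)\in K\}.
\]
The sections $V_\omega$ bound the supremum locally from below. By coercivity it is attained, and the maximizers stay locally in a compact subset of $K$. Each maximizer $\omega$ gives a $C^1$ minorant $p'\cdot V_\omega(z')$ of $\cM(z',p')$ that touches it at $(z,p)$. These minorants have uniform domains and Lipschitz constants, so $\cM$ is locally Lipschitz. Where $\cM$ is differentiable,
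\begin{equation}\label{e:grad}
\cM_p=V_\omega(z),\qquad\cM_z=p\,DV_\omega(z)\qquad\text{for every maximizer }\omega.
\end{equation}
Limits of maximizers are maximizers. Hence \eqref{e:grad} shows that $\nabla\cM$ is continuous relative to the set where it exists.

We can write $\cM=p_t+|\psi_0|\,M(t,x,\psi/|\psi_0|)$. Let $D\subset\Omega\times\R^n$ be the set, of full measure, where $M$ is differentiable.

\medskip
\emph{Step 2: sufficiently many extremals.}
We show that every nonempty open set $W\Subset\Omega\times\R^n$ contains the graph of $(x,\psi)$ for an extremal with $\psi_0=-1$, such that $(t,x(t),\psi(t))\in D$ a.e. We use preservation of volume to avoid a null set, an idea familiar from the theory of flows of nonsmooth vector fields \cite{DL}.

Let $M^\epsilon$ be mollifications of $M$. Their gradients are uniformly bounded on $W$. So there are an interval $[t_1,t_2]$ and a ball $B\subset\R^{2n}$ such that, for small $\epsilon$, the solutions of
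\[
\dot x=M^\epsilon_\psi,\qquad\dot\psi=-M^\epsilon_x,\qquad(x,\psi)(t_1)\in B,
\]
have graphs in a fixed compact subset of $W$. Choose open sets $O_j\supset W\setminus D$ of measure at most $2^{-j}$, and put $\Psi=\sum_{j\ge1}\mathbf 1_{O_j}$. This function is lower semicontinuous, has integral at most $1$, and is infinite on $W\setminus D$. By Liouville's theorem and averaging over $B$, for each $\epsilon$ one of the solutions satisfies
\[
\int_{t_1}^{t_2}\Psi(t,x^\epsilon(t),\psi^\epsilon(t))\,dt\le1/|B|.
\]
Along a sequence $\epsilon\to0$ these solutions converge uniformly to a Lipschitz curve $(x,\psi)$. By Fatou's lemma it satisfies the same bound, so it lies in $D$ for a.e.\ $t$. At such times $\nabla M^\epsilon(t,x^\epsilon,\psi^\epsilon)\to\nabla M(t,x,\psi)$, because $\nabla M$ is continuous on $D$. Dominated convergence gives $\dot x=M_\psi$ and $\dot\psi=-M_x$.

The Lipschitz function $H(t)=M(t,x(t),\psi(t))$ then satisfies $\dot H=M_t$ a.e. Choose a measurable maximizing control, which is bounded by Step~1. By \eqref{e:grad} and \eqref{e:class}, we obtain an extremal with $p=(-H,\psi,-1)$.

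\medskip
\emph{Step 3: invariance.}
Where $\cM$ is differentiable, put
\[
\Theta(z,p)=p\cdot DZ(z)\cM_p-\cM_z\cdot Z(z).
\]
This function is continuous on its domain and independent of $y$. Along the extremals of Step~2 it equals $\frac{d}{dt}(p\cdot Z)$ a.e. Suppose that $\Theta\ne0$ at a point with $p=(-M,\psi,-1)$. Then it has constant sign at the points of this form over $D\cap W$, for some open $W$, and Step~2 contradicts (B).

By homogeneity in $p$, it follows that $\Theta=0$ at all points of differentiability where $\cM=0$. Adding a number $r_0$ to $p_t$ adds $r_0$ to $\cM$ and $r_0\,\nabla_z\tau\cdot\cM_p$ to $\Theta$. Therefore
\[
\Theta=(\nabla_z\tau\cdot\cM_p)\,\cM
\]
at all points of differentiability. Taking limits and convex hulls, we find that locally
\[
|\pi\cdot(Z,-p\,DZ)|\le\mathrm{const}\,|\cM|\qquad\text{for all }\pi\in\partial\cM(z,p).
\]
Consider the curve $z(s)=h^s(z)$, $p(s)=p\,Dh^s(z)^{-1}$. Its velocity is $(Z,-p\,DZ)$, and $\psi_0(s)=e^{-\kappa s}\psi_0$ remains negative. Clarke's chain rule gives $|d\cM/ds|\le\mathrm{const}\,|\cM|$ a.e.\ on compact intervals, so the sign of $\cM$ is constant along the curve.

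Thus $p\mapsto p(s)$ maps the set $\{\psi_0<0,\ \cM\le0\}$ at $z$ onto the corresponding set at $h^s(z)$. The closures of these sets are the polar cones of $C(z)$ and $C(h^s(z))$. By the bipolar theorem, $Dh^s(z)$ maps $\cco C(z)$ onto $\cco C(h^s(z))$. This gives (A).
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~3.1]{T04}, with $m\ge1$ and its identities required along all solutions of $\dot x=\varphi$ with smooth controls, is a special case of ours. Let $Y=(\tau,\xi,\upsilon)$ be the generator of the family $(T,X,U)$ considered there, which may a priori depend on $u$. The coefficients of $\dot u$ in those identities give $\phi\,\tau_u=0$ and $\xi_u=\varphi\,\tau_u$. The rank condition makes $\{\phi\neq0\}$ dense, so $\tau$ and $\xi$ do not depend on $u$. What remains is
\[
YL+L\dot\tau=0,\qquad Y\varphi+\varphi\dot\tau=\dot\xi,\qquad Y\phi+\phi\dot\tau=0.
\]
By the last equation, the flow of $Y$ preserves $K$. If $d\rho/ds=\rho\dot\tau$ along this flow, the first two equations say that $\rho(1,\varphi,L)$ solves the variational equation of $Z=(\tau,\xi,0)$. Hence the flow of $Z$ satisfies (A), and also \eqref{e:inv} with the second choice of $K_N$. Theorem~\ref{t:conv} thus recovers the law of \cite{T04} along all extremals that satisfy the maximum condition. We do not consider merely stationary ones.
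\end{remark}

\begin{remark}\label{r:blow}
The costates $p_i$ of Theorem~\ref{t:main} need not be pieces of one costate of bounded variation. Minimize $\int_{-1}^1u_2^2\,dt$ subject to
\[
\dot x=u_1,\qquad u_1^3-x^2u_2^3=0,\qquad x(\pm1)=\pm1.
\]
Every admissible pair has $\int|u_2|\,dt\ge\int_{-1}^1|s|^{-2/3}ds=6$, and so has cost at least $18$. This value is attained by $x=t^3$, $u=(3t^2,3)$, along which the rank condition fails only at $t=0$. The equation $\cH_u=0$ gives $\psi=-6\psi_0/t^2$ and $\lambda=2\psi_0/(9t^6)$, so no nontrivial costate is even integrable. Both $(-1,0)$ and $(0,1)$ are nondegenerate regular arcs, and Theorem~\ref{t:main} applies to time translations. With $\psi_0=-1$, the common constant is $H=9$.
\end{remark}

\begin{remark}
Convexification is needed in Theorem~\ref{t:conv}. Take $\dot x=u\in\R^2$, $L=|x|^2$, and the constraint $(|u|^2-1)(|u-u_0|^2-\frac1{16})=0$ with $|u_0|=\frac12$. Rotations preserve $\cco C$, so $x_1\psi_2-x_2\psi_1$ is conserved, but they do not preserve $C$.

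In Theorem~\ref{t:main}, by contrast, invariance of $\cco C$ is not enough. Take $\Omega=\{t>-1\}$, $[a,b]=[0,1]$, $\dot x=u\in\R^2$, and the constraints $x_2=0$, $u_2\in\{-1,0,1\}$. Let $L=u_1^2$ if $u_2=\pm1$, and $L=(2+t)u_1^2$ if $u_2=0$. Then $\cco C$ does not depend on $t$. If $x_1(0)\ne x_1(1)$, the minimizer has $u_2=0$ and $L=k^2/(2+t)$ with $k\ne0$. For the translations of $t$ and $y$ and the empty family of arcs, (ii) would give $c(\partial_t)=c(\partial_y)\,k^2/(2+t)$ a.e., and hence $c=0$.
\end{remark}

\begin{remark}
Nondegeneracy cannot be omitted from (i). Minimize $\int_0^1u\,dt$ subject to $\dot x=u^2$ and $x(0)=x(1)=0$, with $G$ the translations of $y$. Every costate has $\psi_0=0$, so (i) would force $c=0$. A degenerate arc can always be left inside $S$, and then it does not obstruct the equality of the constants on the other arcs.
\end{remark}

\section{Minimum-Energy Motion through an Irregular Zone}

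Consider a point mass in $\R^3$, with $\dot q=v$ and $\dot v=u$, and with prescribed initial and final states. Let $\Sigma\subset\R^3\times\R^3$ be a closed set of states, invariant under simultaneous rotations of $q$ and $v$. Outside $\Sigma$ the control is free and $L=\frac12|u|^2$. Over $\Sigma$, the constraint set and the cost are arbitrary Borel data, independent of time and invariant under simultaneous rotations of $(q,v,u)$. This allows obstacles, speed limits, on-off thrust, discontinuous tolls, and mixed constraints of any rank.

The problem is invariant under translations of $t$ and $y$ and under $SO(3)$, with $K_N=K$. Given a minimizer, let $\Delta_i$ be the components of the open set
\[
\{t\in(a,b):(q(t),v(t))\notin\Sigma\}.
\]
We suppose that there is at least one. There may be infinitely many. Each is a regular arc, with $\gamma\equiv-1$ and $f(t,z)=(1,v,u_*(t),\frac12|u_*(t)|^2)$. For a costate on such an arc, $H$, $\psi_q$ and $\psi_0$ are constant, $\dot\psi_v=-\psi_q$, and $u_*(t)$ maximizes $\psi_v\cdot u+\frac12\psi_0|u|^2$ over $\R^3$. If $\psi_0=0$, then $\psi_v$, $\psi_q$ and $H$ all vanish. So every arc is nondegenerate.

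Theorem~\ref{t:main} now applies, and we may normalize $c(w_0)=-1$. On each arc $\psi_v=\ddot q$ and $\psi_q=-\dddot q$, so $q=q_0+q_1t+q_2t^2+q_3t^3$, with coefficients that depend on the arc. By (i), the quantities
\begin{align*}
\tfrac12|\ddot q|^2-\dot q\cdot\dddot q&=2|q_2|^2-6\,q_1\cdot q_3,\\
\dot q\times\ddot q-q\times\dddot q&=2\,q_1\times q_2-6\,q_0\times q_3
\end{align*}
take the same values on all the arcs, whatever the motion inside $\Sigma$.

Suppose finally that the mass starts from rest at the origin, a state that may itself lie in $\Sigma$. Rotations fix this state, so (iii) gives $q_1\times q_2=3\,q_0\times q_3$ on every arc. If this vector is nonzero, all four coefficients are orthogonal to it. If it is zero, each of the pairs $q_1,q_2$ and $q_0,q_3$ is linearly dependent. In both cases the coefficients span at most a plane. Hence each arc of an optimal motion outside $\Sigma$ lies in a plane through the origin.

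\end{document}
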